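# Perfect Topology Hiding in Average Consensus Is Impossible Against ⌈n/2⌉ + 4 Colluders That Do Not Cut the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average consensus protocol of Gupta, Katz and Chopra keeps the honest agents' inputs perfectly private from every passive coalition that is not a vertex cut. We show that this guarantee cannot be extended from the inputs to the links between the honest agents. Suppose that a protocol for all connected networks of $n\ge14$ agents hides these links perfectly from every coalition of at most $\lceil n/2\rceil+4$ agents that is not a vertex cut. Then, on a cycle, no agent learns anything about the inputs of its non-neighbors, so the average cannot even be approximated. This holds for any number of synchronous rounds, provided that each round has a finite message set and the agents' randomness is independent. The impossibility persists on $\kappa$-connected networks, for $n\ge14\kappa$ and coalitions of up to $n/2+5\kappa$ agents. In contrast, if all degrees are at least $(n-1)/2$, an exact protocol with exponential communication hides both inputs and links from every coalition that is not a vertex cut.

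## I. Introduction

In distributed average consensus, agents that communicate only with their neighbors compute the mean of their inputs. Some agents may be passively adversarial: they obey the protocol, but pool what they observe. Gupta, Katz and Chopra [1] showed that such a coalition can be kept from learning anything about the honest inputs beyond their sum, as long as it is not a vertex cut. Their privacy is perfect, and the coalition may be arbitrarily large.

An advantage stressed in [1] is that the agents need not know the network beyond their own neighbors. The protocol does not, however, prevent them from learning it. This matters when the links are themselves sensitive, as with social ties or the positions of sensors.

We ask whether the condition of [1] also suffices to hide the links. There is reason to expect so. The masks of [1] have the same distribution on every connected graph, so during masking a connected set of honest agents looks like a single agent.

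We show that the answer is no. Against a coalition of slightly more than half of the agents, a protocol that hides the links perfectly cannot carry an input even two hops along a cycle.

### A. Prior Work

**Private summation protocols** based on pairwise masks were given by Abbe et al. [2] for complete networks and by Gupta et al. [1] for incomplete ones. Zhao and Sun [3] prove that connectivity of the honest agents is necessary and sufficient in a model with keys shared by groups. These works protect inputs only. Li et al. [4] study the topology of a consensus network, but protect it from recovery by an external observer.

**Topology-hiding computation** was studied information-theoretically by Hinkelmann and Jakoby [5] and computationally by Moran et al. [6]. Under the decisional Diffie–Hellman assumption it is feasible on all graphs [7]. Without computational assumptions, topology-hiding broadcast is feasible against one adversarial agent on cycles [8] and on 2-connected graphs [9]. It is feasible against several agents on friendship graphs [10].

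**Lower bounds for topology hiding** appear in [5], [8]–[11]. The closest to ours is that of Ball, Boyle, Malkin and Moran [11], who show that topology-hiding broadcast against half of the agents implies oblivious transfer. To our knowledge, for a known set of agents and passive adversaries, all these arguments require privacy against a coalition that is a vertex cut in one of the graphs compared. The condition of [1] excludes exactly those coalitions, and our result requires nothing of them. On the other hand, the reductions in [8]–[11] also rule out statistical privacy, whereas we treat perfect privacy, as [1] does.

**Two standard techniques** enter our proof. Running a protocol on a larger network with repeated identities goes back to Angluin [12] and to Fischer, Lynch and Merritt [13]. Factoring the probability of a transcript among the parties is the basis of privacy lower bounds such as [14].

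### B. Summary of Our Contributions

Theorem 1 shows that perfect hiding from non-cut coalitions of up to $\lceil n/2\rceil+4$ agents, on all connected networks of $n\ge14$ agents, rules out averaging and even broadcast. It does not assume that the inputs are kept private. The proof has two parts.

1. We consider a ring with a few agents attached to it. Privacy lets the attachments slide along the ring, which makes certain transfer matrices commute. A trace computation then shows that the ring behaves as if the attachments were too far apart to communicate.

2. Privacy against a passive coalition constrains only the transcripts that can actually occur, and the first part needs more than these. We therefore place a second ring inside the coalition. Since it too behaves as if disconnected, it can produce every required combination of transcripts. An induction on the rounds removes the circularity.

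Section V shows that connectivity up to $n/14$ does not make it possible to hide the links from all non-cut coalitions, whereas connectivity $(n-1)/2$ does.

## II. Notation and Preliminaries

The agents are $\mathcal V=\{1,\dots,n\}$. A *network* is a connected simple undirected graph $\mathcal G$ on $\mathcal V$, and $\mathcal N_i$ is the set of neighbors of agent $i$. For a coalition $\mathcal C\subsetneq\mathcal V$, the honest agents are $\mathcal H=\mathcal V\setminus\mathcal C$. The coalition is a *vertex cut* if $\mathcal H$ induces a disconnected graph. A network is *$\kappa$-connected* if it has no vertex cut of fewer than $\kappa$ agents.

### A. Problem Formulation

Agent $i$ holds an input $s_i\in\{0,\dots,q-1\}$, where $q\ge2$. It knows $n$, $q$, $i$ and $\mathcal N_i$, and runs a program that may depend on all four. Links are private. We make two assumptions.

- **A1:** Communication proceeds in synchronous rounds. In round $k$, each agent sends each neighbor a symbol from a finite set $\Sigma_k$, where silence counts as a symbol. The symbol depends on the agent's input, its randomness, and what it received in earlier rounds.
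- **A2:** The randomness of different agents is independent.

We place no bound on $|\Sigma_k|$, on local computation, or on the number of rounds. The protocol need not terminate.

Let $\mathsf{View}_{\mathcal C}(\mathcal G,s)$ consist of the inputs, neighbor sets, randomness and messages of the agents in $\mathcal C$.

**Definition 1.** A protocol is *$t$-hiding* on a class of networks if the following holds for every input vector $s$ and every coalition $\mathcal C$ with $|\mathcal C|\le t$. Whenever two networks $\mathcal G,\mathcal G'$ in the class have the same links incident to $\mathcal C$, and $\mathcal C$ is a vertex cut of neither, $\mathsf{View}_{\mathcal C}(\mathcal G,s)$ and $\mathsf{View}_{\mathcal C}(\mathcal G',s)$ have the same distribution.

### B. Pieces and Kernels

Fix a protocol and an input vector $s$. A *piece* is a finite graph whose nodes carry labels from $\mathcal V$, possibly with repetitions. It may have dangling links, called *ports*, each marked with the label of its missing far end. At each node, the far ends of the links have distinct labels, all different from the node's own. A node labeled $i$ runs the program of agent $i$ for that set of neighbors, with input $s_i$ and fresh randomness.

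A *$k$-transcript* of a link lists the symbols sent in both directions in rounds $1,\dots,k$. We write $\tau^-$ for $\tau$ with its last round deleted. Let $\tau$ assign a $k$-transcript to every port of a piece $X$. The *kernel* $K_X(\tau)$ is the probability that $X$ emits the outgoing symbols of $\tau$ when it is fed the incoming ones. We use three facts.

- **F1:** Let $X$ be formed by joining ports of pieces $X_1,\dots,X_a$, and assign transcripts to the joined links and the remaining ports. When $X$ is fed the assigned incoming symbols, all these transcripts occur with probability $\prod_i K_{X_i}$. Summing over the joined links gives $K_X$.
- **F2:** $K_X(\tau)$ does not depend on the incoming symbols of the last round. Summing it over the outgoing symbols of the last round gives $K_X(\tau^-)$.
- **F3:** What a node emits in the first $k$ rounds is determined by the programs, inputs and randomness of the nodes within distance $k-1$, and by the symbols fed to their ports.

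For F1, an induction on the rounds shows that the transcripts occur exactly when the randomness of each $X_i$ gives the assigned replies to the assigned incoming symbols. These events are independent by A2. Facts F2 and F3 follow from A1.

## III. Lower Bound

Throughout this section $n\ge14$, and the protocol is $t$-hiding on all networks for some $t\ge\lceil n/2\rceil+4$. Set
$$\ell=\lfloor n/2\rfloor-6\ge1 .$$
Then Definition 1 applies to every connected honest set of at least $\ell+2$ agents.

We first identify the transcripts that a link can carry.

**Lemma 1.** *If the link $\{x,y\}$ lies on a cycle of a network, then its transcript has the same distribution as in the complete network.*

The proof is in Appendix A. Call a $k$-transcript between labels $x$ and $y$ *regular* if it has positive probability on $\{x,y\}$ in the complete network. Call it *admissible* if its first $k-1$ rounds form a regular transcript. Every truncation of a regular transcript is regular, so regular transcripts are admissible.

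**Definition 2.** A *ring piece* $D$ with $d\ge2$ ports has distinct labels and consists of:

1. a cycle $z_1,\dots,z_m$, where $m\ge2d$;
2. *connectors* $x_1,\dots,x_d$, where $x_i$ is adjacent to $z_{2i-1}$ and has a port toward a label $y_i$ that does not occur in $D$;
3. a path of $\ell$ nodes, called the *ballast*, whose first node is adjacent to $z_1$.

The labels $y_i$ may coincide. The ballast makes a short stretch of the cycle large enough to serve as an honest set.

We shall rearrange and repeat the parts of $D$. A *block* at position $j$ is a node $z_j$ with ports toward $z_{j-1}$ and $z_{j+1}$, with indices modulo $m$. It may carry one of the connectors, with its port, and it may carry the ballast. A block that carries neither is *bare*.

A *chain* joins blocks at consecutive positions. It is either open or, if its length is a multiple of $m$, may be closed into a cycle. A chain is *sparse* if every two adjacent blocks together carry at most one connector and at most one ballast. Thus $D$ is a sparse closed chain. A *pair* is a sparse open chain of two blocks.

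Every pair $W$ can be embedded in a real network. It has at most $\ell+3$ nodes, with distinct labels. It has two or three ports, whose far labels are distinct and do not occur in $W$. On the labels outside $W$, choose a ring piece $D_W$ whose connectors are these far labels and whose ports match those of $W$. This is possible because at least
$$n-(\ell+3)-3-\ell\ge6$$
labels remain for its cycle. Joining the ports gives a network $W\cup D_W$ on $\mathcal V$, in which the link between the two blocks of $W$ lies on a cycle. This network contains two disjoint ballasts, which is the source of the threshold near $n/2$.

### A. Impossibility Result

The induction concerns the following statement.

> $\mathbf P(k)$: For every ring piece $D$ and every tuple $\tau$ of regular $k$-transcripts on its ports, $K_D(\tau)>0$.

Statement $\mathbf P(0)$ is trivial. Given $\mathbf P(k-1)$, the coalition $D_W$ can present $W$ with any combination of regular histories of $k-1$ rounds. This turns privacy into an identity between kernels.

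**Lemma 2.** *Let $k\ge1$, and assume $\mathbf P(0),\dots,\mathbf P(k-1)$.*

*(a) Assign $k$-transcripts to the ports of a sparse chain and to the links between its blocks, so that every block has a positive kernel. If the transcripts on the ports are admissible, then so are the others.*

*(b) Let $W$ be a pair that carries the ballast. Let $W'$ be obtained by redistributing the ballast and the connector, if any, between the two blocks. Then $K_W(\tau)=K_{W'}(\tau)$ for every tuple $\tau$ of admissible $k$-transcripts.*

The proof is in Appendix B.

For a ring piece $D$ and a given $k$, let $D_i$ be the closed chain of $(k+1)m$ blocks that is bare except for one copy of $x_i$ at position $2i-1$. It has a single port and no ballast. The next lemma says that $D$ behaves like the $d$ disconnected pieces $D_1,\dots,D_d$.

**Lemma 3.** *Let $k\ge1$, and assume $\mathbf P(0),\dots,\mathbf P(k-1)$. For every ring piece $D$ and all admissible $k$-transcripts $\tau_1,\dots,\tau_d$,*
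$$K_D(\tau_1,\dots,\tau_d)=\prod_{i=1}^dK_{D_i}(\tau_i).\tag{1}$$

The proof, in Appendix C, writes $K_D(\tau)$ as the trace of a matrix $M$. A long bare chain has a matrix $\Pi$ that is a projection of rank one. Lemma 2 implies that $M(I-\Pi)$ is nilpotent, so $\operatorname{tr}M=\operatorname{tr}M\Pi$. Hence the ring can be lengthened without changing its kernel, and its connectors can then be moved far apart.

The support of a product such as (1) is a Cartesian product. This closes the induction, as shown in Appendix D.

**Lemma 4.** *Statement $\mathbf P(k)$ holds for every $k$. Consequently, (1) holds for every $k\ge1$.*

The right side of (1) does not involve the inputs of the ballast. An agent that is not a vertex cut cannot tell whether a given non-neighbor lies in a ballast. This gives our main result, proved in Appendix E.

**Theorem 1.** *Let $n\ge14$ and $t\ge\lceil n/2\rceil+4$. Suppose that a protocol satisfies A1 and A2 and is $t$-hiding on all networks. Let $r$ be an agent of a network $\mathcal G$ such that $\{r\}$ is not a vertex cut and $2\le|\mathcal N_r|\le n/6$. Then the distribution of $\mathsf{View}_{\{r\}}(\mathcal G,s)$ depends on $s$ only through the inputs of $r$ and its neighbors.*

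On the $n$-cycle, the theorem applies to every agent. It therefore excludes exact, approximate and asymptotic average consensus. It also excludes broadcasting a bit with any positive advantage over guessing.

## IV. Illustration

Let $n=14$, so that $\ell=1$. Take the ring piece with cycle $1,2,3,4$. Attach connector $5$ and ballast $7$ to node $1$, and connector $6$ to node $3$. Let the ports of $5$ and $6$ point toward $8$ and $9$.

The pair $W$ at positions $1,2$ has nodes $\{1,2,5,7\}$ and ports $\{1,4\}$, $\{2,3\}$ and $\{5,8\}$. For $D_W$, take the cycle $9,10,\dots,14$. Attach the connectors $4,3,8$ to $9,11,13$, and the ballast $6$ to $9$.

Now replace the link $\{1,5\}$ by $\{2,5\}$. The set $\{1,2,5,7\}$ remains connected, so the other ten agents must not notice the change. This is one instance of Lemma 2(b).

Write one turn of the original ring as $M=(5\,\circ\,6\,\circ)$, where $\circ$ is a bare block and the ballast is not shown. Repeated moves of this kind give
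$$M^4=(5\circ6\,\circ)(5\circ6\,\circ)(5\circ6\,\circ)(5\circ6\,\circ)=(5\circ6)(5\circ6)(5\circ6)(5\circ6)(\circ\circ\circ\,\circ).$$
Thus the fourth power of $M$ ends in a full bare turn. Higher powers end in bare stretches that no message can cross in $k$ rounds. This is why $M(I-\Pi)$ is nilpotent.

## V. Extension to Highly Connected Networks

The networks used above have low connectivity, but this is not essential.

**Corollary 1.** *Let $\kappa\ge1$, $n\ge14\kappa$ and $t\ge n/2+5\kappa$. Suppose that a protocol satisfies A1 and A2 and is $t$-hiding on all $\kappa$-connected networks. Then, on one such network, some agent has identically distributed views for two input vectors whose averages differ by more than $\tfrac34(q-1)$.*

*Proof.* Partition the agents into $n_0=\lfloor n/\kappa\rfloor\ge14$ groups. All have size $\kappa$, except that one may be larger. Given a network on the groups, make each group a clique and join adjacent groups completely. The result is $\kappa$-connected, because deleting fewer than $\kappa$ agents leaves every group nonempty.

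Let one agent simulate each group, giving its own input to all the members. This defines a protocol on all networks of $n_0$ agents. Any $\lfloor n_0/2\rfloor-4$ groups contain more than $n/2-5\kappa$ of the original agents. Hence the new protocol is $(\lceil n_0/2\rceil+4)$-hiding.

Apply Theorem 1 on the $n_0$-cycle, to the middle one of three consecutive groups of size $\kappa$. Changing all inputs outside these groups from $0$ to $q-1$ leaves the distribution of its view unchanged. The average changes by $(1-3\kappa/n)(q-1)\ge\tfrac{11}{14}(q-1)$. ∎

The restriction $n\ge14\kappa$ is optimal up to the constant, as the next protocol shows. Suppose that all degrees are at least $(n-1)/2$, and let $p>n(q-1)$. For every agent $r$ and every $X\subseteq\mathcal V\setminus\{r\}$ with $|X|\ge(n-1)/2$, the agents perform an independent run of the following steps.

> 1. Order the agents as follows: those outside $X\cup\{r\}$, then those in $X$, then $r$. Break ties by label. Call $i\ne r$ *consistent* if $i\in X$ holds exactly when $r\in\mathcal N_i$.
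> 2. In its turn, each agent sends one element of $\mathbb Z_p$ to each later neighbor. A consistent agent $i$ chooses these uniformly, subject to its total sent minus its total received being $s_i$ modulo $p$. Any other agent chooses them uniformly and independently.
> 3. If $X=\mathcal N_r$, agent $r$ adds $s_r$ to its total received, reduces modulo $p$, and outputs the result divided by $n$.

**Theorem 2.** *On every network of minimum degree at least $(n-1)/2$, all agents output the exact average. Let $\mathcal G,\mathcal G'$ be two such networks with the same links incident to $\mathcal C$, where $\mathcal C$ is a vertex cut of neither. If $s$ and $s'$ agree on $\mathcal C$ and have the same sum, then $\mathsf{View}_{\mathcal C}(\mathcal G,s)$ and $\mathsf{View}_{\mathcal C}(\mathcal G',s')$ have the same distribution.*

The proof is in Appendix F. The protocol uses exponentially many runs and is meant only to show feasibility.

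In [1], privacy against all non-cut coalitions yields, as a corollary, privacy against any $t$ agents on $(t+1)$-connected networks. For the links, these two statements separate. When $n\ge14$ and $t\ge\lceil n/2\rceil+4$, Theorem 2 hides the links from any $t$ agents on $(t+1)$-connected networks. By Theorem 1, no averaging protocol hides them perfectly from all non-cut coalitions of up to $t$ agents on general networks.

## VI. Summary

Connectivity of the honest agents suffices to hide their inputs perfectly, but not their links. Under A1 and A2, and for $n\ge14$, the obstruction appears with coalitions of at most $\lceil n/2\rceil+4$ agents. The least connectivity that permits averaging while perfectly hiding the links from all non-cut coalitions is greater than $n/14$ and at most $\lceil(n-1)/2\rceil$.

The lower bound uses exact identities between finite matrices. It makes no claim about statistical privacy, infinite message sets, correlated randomness, or smaller coalitions.

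## Appendix

### A. Proof of Lemma 1

Let $\mathcal G$ be the network. The component of $x$ in $\mathcal G-y$ and the component of $y$ in $\mathcal G-x$ together cover $\mathcal V$. By symmetry, assume that the first, which we call $\mathcal H$, has at least $n/2$ agents. Since $\{x,y\}$ lies on a cycle, $y$ has a neighbor $z\in\mathcal H\setminus\{x\}$.

We change the network three times.

1. Make $\mathcal H$ a clique.
2. Make $\mathcal V\setminus\{x\}$ a clique. This set is connected after step 1, because $y$ is adjacent to $z$ and to every other component of $\mathcal G-y$.
3. Make $\mathcal V\setminus\{y\}$ a clique. This set is connected after step 2, because $x$ is adjacent to $z$.

Each step adds links only inside a connected set of at least $n/2$ agents, and the complementary coalition contains $x$ or $y$. By Definition 1, no step changes the distribution of the transcript on $\{x,y\}$. The final network is complete. ∎

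### B. Proof of Lemma 2

(a) We show by induction on $j=0,\dots,k-1$ that all the assigned transcripts are regular when truncated to $j$ rounds. This is trivial for $j=0$, and it holds on the ports by assumption.

Let $j\ge1$, and let $e$ be a link between two blocks. These blocks form a pair $W$. The transcripts on the ports of $W$, truncated to $j-1$ rounds, are regular. By $\mathbf P(j-1)$, the randomness of $D_W$ is consistent with these truncations with positive probability. Independently, the randomness of both blocks is consistent with their assigned transcripts with positive probability.

Suppose that both events occur in the network $W\cup D_W$. Then $e$ and the ports of $W$ follow the assignment for $j-1$ rounds. Both ends of $e$ lie in $W$, so $e$ also follows it in round $j$. Since $e$ lies on a cycle, Lemma 1 shows that this $j$-transcript is regular.

(b) The networks $W\cup D_W$ and $W'\cup D_W$ differ only inside the label set of $W$. This set is connected in both and has at least $\ell+2$ agents. The complementary coalition sees the ports. By Definition 1 and F1,
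$$K_W(\tau)K_{D_W}(\tau)=K_{W'}(\tau)K_{D_W}(\tau)$$
for every tuple $\tau$ of $k$-transcripts. Sum over the symbols that $D_W$ emits in round $k$. By F2,
$$K_W(\tau)K_{D_W}(\tau^-)=K_{W'}(\tau)K_{D_W}(\tau^-).$$
If $\tau$ is admissible, then $K_{D_W}(\tau^-)>0$ by $\mathbf P(k-1)$, and this factor cancels. ∎

### C. Proof of Lemma 3

Fix admissible $\tau_1,\dots,\tau_d$, and assign $\tau_i$ to the port of every copy of $x_i$. The kernel of a block then defines a matrix. Its rows and columns are indexed by the *admissible* $k$-transcripts of its left and right links. These index sets are finite by A1.

The *matrix of an open chain* is the product of the matrices of its blocks. If the chain is sparse, then by F1 and Lemma 2(a) the entries of this matrix are values of the chain's kernel. Indeed, every term omitted by restricting to admissible transcripts is zero. For the same reason, the kernel of a sparse closed chain is the trace of the product of its blocks.

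Consider the following open chains on positions $1,\dots,m$, and their matrices.

- $A$: all blocks are bare.
- $M$: the connectors and the ballast are placed as in $D$.
- $M_0$: only the ballast is present, at position $1$.
- $M_i$, for $1\le i\le d$: only $x_i$ is present, at position $2i-1$.

Thus $K_D(\tau)=\operatorname{tr}M$.

**Step 1: long bare chains.** Let $L\ge k$, and consider the bare chain of $Lm\ge4k$ blocks. By F3, what it emits on the left depends only on its first $k$ nodes and on what it is fed on the left. The same holds on the right, with its last $k$ nodes. These two sets of nodes are disjoint, and their programs do not depend on $L$. Hence $A^L=fg^{T}$, for vectors $f,g$ that do not depend on $L$. Writing $\Pi=A^k$, we obtain
$$\Pi=fg^T,\qquad A^L=\Pi\ \text{ for all }L\ge k,\qquad \Pi^2=\Pi .\tag{2}$$

**Step 2: rearrangement.** Consider the sparse open chains on a fixed interval of positions that carry exactly one ballast and exactly the connectors $x_1,\dots,x_d$, in this order. We claim that they all have the same matrix.

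By Lemma 2(b), the ballast can move to an adjacent block without changing the matrix, so it can move anywhere. After bringing it to a connector, we can also move that connector to an adjacent block that has no connector. In this way, move $x_1$ leftward to the first block, then $x_2$ leftward to the third block, and so on. The chain remains sparse throughout. Finally, move the ballast to the first block. Every such chain is reduced to the same one, which proves the claim.

In particular, $MA=AM$, and therefore
$$M\Pi=\Pi M .\tag{3}$$
Applying the claim to $(d+1)(k+1)m$ blocks, and using (2), also gives
$$M_0\Pi M_1\Pi\cdots M_d\Pi=MA^{(d+1)(k+1)-1}=M\Pi .\tag{4}$$

**Step 3: nilpotency.** We claim that, for every $N\ge1$, the matrix $M^N$ is a product of $Nm$ block matrices at consecutive positions, of which the last $N$ are bare. For $N=1$ this holds because $2d-1\le m-1$.

Suppose that it holds for $N$, and multiply on the right by $M$. The last $N+m$ factors form a chain of the kind treated in Step 2. Pack its connectors and ballast into its first $2d-1$ blocks. At least $N+m-(2d-1)\ge N+1$ bare blocks remain at the end, as claimed.

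Take $N=km$. Then $M^N=B\Pi$ for some matrix $B$. By (2) and (3),
$$\big(M(I-\Pi)\big)^N=M^N(I-\Pi)=B\,\Pi(I-\Pi)=0 .$$
A nilpotent matrix has trace zero, so
$$\operatorname{tr}M=\operatorname{tr}M\Pi .\tag{5}$$

**Step 4: factorization.** By (4), (5) and $\Pi=fg^T$,
$$K_D(\tau)=\operatorname{tr}(M_0\Pi M_1\Pi\cdots M_d\Pi)=\prod_{i=0}^d g^TM_if=\prod_{i=0}^d\operatorname{tr}(M_i\Pi).$$
For $i\ge1$, the factor $\operatorname{tr}(M_i\Pi)$ equals $K_{D_i}(\tau_i)$. The factor $\operatorname{tr}(M_0\Pi)$ is the kernel of a sparse closed chain without ports. It is a total probability and equals $1$. This proves (1). ∎

### D. Proof of Lemma 4

Assume $\mathbf P(0),\dots,\mathbf P(k-1)$, and let $D$ be a ring piece. Choose any connected graph on the labels outside $D$, and join it to $D$ by the links $\{x_i,y_i\}$. This gives a network on $\mathcal V$. Since $d\ge2$, each of these links lies on a cycle.

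Let $\tau_i$ be a regular $k$-transcript for $\{x_i,y_i\}$. By Lemma 1, it occurs in this network with positive probability. It therefore extends to a tuple of transcripts on all the ports that has positive probability. All entries of this tuple are regular by Lemma 1, and $K_D$ is positive on it by F1. Lemma 3 now gives $K_{D_i}(\tau_i)>0$.

This holds for every $i$ and every regular $\tau_i$. Applying Lemma 3 again, $K_D$ is positive on every tuple of regular $k$-transcripts. This is $\mathbf P(k)$. ∎

### E. Proof of Theorem 1

Let $\mathcal N_r=\{x_1,\dots,x_d\}$, and let $z\notin\mathcal N_r\cup\{r\}$. Form a ring piece $D$ on $\mathcal V\setminus\{r\}$ with connectors $x_1,\dots,x_d$, with all ports toward $r$, and with $z$ in the ballast. Its cycle has $n-1-d-\ell$ nodes. This is at least $2d$, since $3d\le n/2\le n-1-\ell$.

Let $\mathcal G'$ be the network obtained by joining $r$ to $D$. By Definition 1 with $\mathcal C=\{r\}$, the view of $r$ has the same distribution in $\mathcal G$ and $\mathcal G'$, for every $s$.

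Fix $s$ and $k$, and let $K_r$ be the kernel of the single node $r$. In $\mathcal G'$, the $k$-transcripts on the links of $r$ have distribution $K_r(\tau)K_D(\tau)$. By Lemma 1, this distribution is supported on regular tuples. By Lemmas 3 and 4, it agrees on those tuples with
$$K_r(\tau)\prod_{i=1}^dK_{D_i}(\tau_i).\tag{6}$$
By F1, (6) is itself a probability distribution, namely the one obtained by joining $r$ to $D_1,\dots,D_d$. The regular tuples already account for all of its mass. Hence the two distributions agree everywhere.

The set of regular transcripts was defined for a fixed $s$, but (6) does not refer to that set and holds for every $s$. No node of any $D_i$ has label $z$, so (6) does not depend on $s_z$.

Given the transcripts on its links, the conditional distribution of the randomness of $r$ depends only on its own program and input, by the argument for F1. Thus, for every $k$, the distribution of the first $k$ rounds of its view does not depend on $s_z$. These distributions determine that of the whole view. Changing the inputs of the non-neighbors one at a time completes the proof. ∎

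### F. Proof of Theorem 2

**Correctness.** Step 2 is well defined because every consistent agent $i$ has a later neighbor. If $i\in X$, this neighbor is $r$. Otherwise, $\mathcal N_i$ and $X$ are subsets of the $(n-2)$-element set $\mathcal V\setminus\{i,r\}$. Their sizes sum to at least $n-1$, so they intersect.

When $X=\mathcal N_r$, every agent other than $r$ is consistent. Adding their constraints shows that $r$ receives $\sum_{i\ne r}s_i$ modulo $p$. Since $\sum_i s_i<p$, its output is exact.

**Privacy.** Consider one run, and let $\mathcal E$ be the set of links. Each link carries one message. For $\phi\in\mathbb Z_p^{\mathcal E}$, let $\delta_i(\phi)$ be the total sent by $i$ minus the total received by $i$. The probability of $\phi$ is
$$p^{-|\mathcal E|}\prod_{i\text{ consistent}}p\,\mathbf 1[\delta_i(\phi)=s_i].$$
Fix the messages on the set $\mathcal E_{\mathcal C}$ of links incident to $\mathcal C$. They determine the net amount $F$ sent from $\mathcal H$ to $\mathcal C$. Their probability is $p^{-|\mathcal E_{\mathcal C}|}$, times the factors of the consistent agents in $\mathcal C$, times
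$$\mathbb E\prod_{i\in\mathcal H\text{ consistent}}p\,\mathbf 1[\delta_i(\phi)=s_i].\tag{7}$$
Here the expectation is over independent uniform messages on the links inside $\mathcal H$.

Lemma 2 of [1] states that independent uniform values in $\mathbb Z_p$ on the oriented edges of a connected graph give net outflows that are uniform subject to summing to zero. Since $\mathcal H$ is connected, $(\delta_i)_{i\in\mathcal H}$ is therefore uniform subject to summing to $F$.

If every honest agent is consistent, (7) equals $p\,\mathbf 1[F=\sum_{i\in\mathcal H}s_i]$. Otherwise it equals $1$. The first case occurs exactly when $r\in\mathcal C$ and $X\cap\mathcal H=\mathcal N_r\cap\mathcal H$, which is determined by $\mathcal E_{\mathcal C}$.

The distribution of the messages on $\mathcal E_{\mathcal C}$ thus depends only on $\mathcal E_{\mathcal C}$, the inputs of $\mathcal C$, and the sum of the honest inputs. These messages include all random choices of $\mathcal C$, and different runs are independent. The two views therefore have the same distribution. ∎
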